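# A Short Proof of the Distortion-Optimal Rule for Ranked Binary Judgments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Halpern, Kehne, Peters, Procaccia, Shah, and Skowron determined how to aggregate independent binary judgments with minimum distortion when the experts' accuracies are known only up to their order: choose the answer that attains the larger lead in some prefix of the ranking. We give a short proof of this theorem, including the exact value of the distortion. A one-line induction on the experts' odds replaces the original structural analysis of worst-case accuracy profiles. The same inequality also verifies their algorithm for the optimistic likelihood.

## 1 Introduction

Suppose that $n$ experts independently answer a yes-or-no question, and that expert $i$ is right with probability $p_i \geqslant 1/2$. We see the answers and are told that $p_1 \geqslant \dots \geqslant p_n$, but the numbers themselves are hidden. Whichever answer we adopt, the other one may have had the higher likelihood. The largest factor by which this can happen is the *distortion* of our answer.

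The main theorem of Halpern et al. [4] says that distortion can be minimized by counting. Read the judgments from the most accurate to the least accurate, record the largest lead that each answer ever holds, and return the answer with the larger record.

Their proof analyzes the shape of a worst-case accuracy profile. It selects a maximizer with the fewest jumps, that is, strict decreases. If there are two jumps, it moves the block between them up or down, according to the sign of an exponent, and derives a contradiction. A second argument pushes the two surviving accuracy levels to the ends of their range. This suggests a question:

> *Can the distortion be computed without first determining what a worst-case profile looks like?*

### 1.1 Our Contribution

We show that it can. The likelihood ratio is a product of the experts' odds, each raised to the power $+1$ or $-1$. Removing the first factor and applying induction bounds this product for all accuracy profiles at once, and an explicit profile meets the bound. There is no extremal choice, no modification of profiles, and no case analysis on signs. The entire proof is in Section 3.1, and it uses only the monotonicity of powers.

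Section 3.2, which the main theorem does not need, treats the two other objectives of Halpern et al. For the optimistic likelihood, our inequality replaces their three further lemmas. For the pessimistic likelihood, we compare the two answers directly. Our Theorems 1–3 are the results with the same numbers in the full version of [4]; our contribution is the proofs.

### 1.2 Related Work

The proof in [4] is the only earlier proof of the main theorem that we know of. The notion of distortion originates with Procaccia and Rosenschein [6].

Our ingredients are classical. Weighting experts by their log-odds is due to Nitzan and Paroush [5] and Shapley and Grofman [7]. Lemma 1 is Abel's inequality [1] in multiplicative form. That inequality is usually obtained by summation by parts; we prove it by a direct induction and claim no novelty for it. Our observation is that, applied to the odds, it evaluates the distortion exactly.

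The closest result in voting is by Viappiani [8], who characterizes minimax-regret winners through cumulative ranks when the weights of a positional scoring rule are unknown but nonincreasing. The logarithm of the distortion is a regret of a similar kind, with log-odds as the unknown weights.

Maximizing a Bernoulli likelihood over ordered probabilities goes back to Ayer et al. [2]. Our proof of Theorem 2 borrows a standard idea from that literature, which is to certify optimality through partial sums of residuals [3].

## 2 Model

Fix $n \geqslant 1$ and a *judgment profile* $\boldsymbol{X} \in \{0,1\}^n$. The possible *accuracy profiles* form the set
$$\mathcal{P}_n = \{\boldsymbol{p} : 1 \geqslant p_1 \geqslant \dots \geqslant p_n \geqslant 1/2\}.$$
For $\epsilon \in (0,1/2)$, let $\mathcal{P}_n^\epsilon$ consist of those with $p_1 \leqslant 1-\epsilon$. If the ground truth is $y \in \{0,1\}$, then $\boldsymbol{X}$ has likelihood
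$$\mathcal{L}_y(\boldsymbol{p}) = \prod_{i : X_i = y} p_i \prod_{i : X_i \neq y} (1-p_i).$$

When $p_1 < 1$, the *odds* $r_i = p_i/(1-p_i)$ satisfy $r_1 \geqslant \dots \geqslant r_n \geqslant 1$. On $\mathcal{P}_n^\epsilon$ they are at most $R = (1-\epsilon)/\epsilon$.

The *prefix sums* of $(a_1,\dots,a_n)$ are the sums $a_1 + \dots + a_k$ for $0 \leqslant k \leqslant n$, including the empty sum $0$. We treat argmin and argmax as sets, so that they record ties, and we put $0^0 = 1$.

## 3 Worst-Case Optimal Aggregation Rules

### 3.1 Distortion

Following [4], the distortion of an estimate $y \in \{0,1\}$ is
$$\operatorname{dist}^\epsilon(y;\boldsymbol{X}) = \sup_{\boldsymbol{p} \in \mathcal{P}_n^\epsilon} \frac{\mathcal{L}_{1-y}(\boldsymbol{p})}{\mathcal{L}_y(\boldsymbol{p})},$$
and the rule we seek is $f_{\mathrm{dist}}(\boldsymbol{X}) = \lim_{\epsilon \to 0} \operatorname{argmin}_y \operatorname{dist}^\epsilon(y;\boldsymbol{X})$.

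**Definition 1** ([4])**.** Replace each occurrence of $y$ in $\boldsymbol{X}$ by $+1$ and each occurrence of $1-y$ by $-1$. The largest prefix sum of the resulting sequence is the *strength* $s_{\boldsymbol{X}}(y)$.

**Lemma 1.** *If $r_1 \geqslant \dots \geqslant r_n \geqslant 1$ and every prefix sum of $(a_1,\dots,a_n) \in \mathbb{R}^n$ is at most $s$, then $\prod_{i=1}^n r_i^{a_i} \leqslant r_1^s$.*

*Proof.* The case $n=1$ is immediate. For $n>1$, every prefix sum of $(a_2,\dots,a_n)$ is at most $s-a_1$, and in particular $s - a_1 \geqslant 0$. By induction,
$$\prod_{i=1}^n r_i^{a_i} \;\leqslant\; r_1^{a_1}\, r_2^{s-a_1} \;\leqslant\; r_1^{s}. \qquad \square$$

**Theorem 1.** *Let $\epsilon \in (0,1/2)$ and $\boldsymbol{X} \in \{0,1\}^n$. Each $y \in \{0,1\}$ satisfies*
$$\operatorname{dist}^\epsilon(y;\boldsymbol{X}) = \left(\frac{1-\epsilon}{\epsilon}\right)^{s_{\boldsymbol{X}}(1-y)}.$$
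*Consequently*
$$f_{\mathrm{dist}}(\boldsymbol{X}) = \operatorname*{argmin}_{y \in \{0,1\}} \operatorname{dist}^\epsilon(y;\boldsymbol{X}) = \operatorname*{argmax}_{y \in \{0,1\}} s_{\boldsymbol{X}}(y),$$
*and $f_{\mathrm{dist}}$ is computable in linear time.*

*Proof.* Let $a_i = +1$ if $X_i = 1-y$ and $a_i = -1$ otherwise. Let $s = s_{\boldsymbol{X}}(1-y) = a_1 + \dots + a_k$ be the largest prefix sum. By Lemma 1, every $\boldsymbol{p} \in \mathcal{P}_n^\epsilon$ satisfies
$$\frac{\mathcal{L}_{1-y}(\boldsymbol{p})}{\mathcal{L}_y(\boldsymbol{p})} = \prod_{i=1}^n r_i^{a_i} \leqslant r_1^s \leqslant R^s.$$
The ratio equals $R^s$ when the first $k$ experts have accuracy $1-\epsilon$ (odds $R$) and the rest have accuracy $1/2$ (odds $1$). This proves the formula.

Since $R>1$, the estimate $y$ minimizes distortion exactly when $s_{\boldsymbol{X}}(1-y) \leqslant s_{\boldsymbol{X}}(y)$, whatever the value of $\epsilon$. One pass over $\boldsymbol{X}$ finds both strengths. $\square$

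**Example 1.** The profile $\boldsymbol{X} = (0,1,1,1,0,1)$ has $s_{\boldsymbol{X}}(0) = 1$ and $s_{\boldsymbol{X}}(1) = 2$. For $y=0$, the bound can be seen directly:
$$\frac{\mathcal{L}_1(\boldsymbol{p})}{\mathcal{L}_0(\boldsymbol{p})} = \frac{r_2}{r_1} \cdot r_3 \cdot r_4 \cdot \frac{r_6}{r_5} \leqslant R^2.$$
Estimate $0$ has distortion $R^2$ and estimate $1$ has distortion $R$, so the rule returns $1$.

### 3.2 Other Objectives

The *optimistic likelihood* of $y$ is $\sup_{\boldsymbol{p} \in \mathcal{P}_n} \mathcal{L}_y(\boldsymbol{p})$, and the rule $f_{\mathrm{MLE}\uparrow}$ maximizes it over $y$. Here is the algorithm of [4] in iterative form. The *density* of a nonempty set of experts is the fraction of them who report $y$.

> **Algorithm 1.** While experts remain:
>
> 1. Let $B$ be the longest prefix of maximum density among the remaining experts, and let $d$ be its density.
> 2. Set $q_i = \max\{d, 1/2\}$ for all $i \in B$, and remove the block $B$.
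>
> Return $\mathcal{L}_y(\boldsymbol{q})$.

**Theorem 2.** *The output of Algorithm 1 is the optimistic likelihood of $y$. Both this quantity and $f_{\mathrm{MLE}\uparrow}$ are therefore computable in polynomial time.*

*Proof.* No block is denser than its predecessor, since otherwise their union would have been a denser prefix than the predecessor. Hence $\boldsymbol{q} \in \mathcal{P}_n$.

Put $a_i = \mathbb{1}[X_i = y] - q_i$. A nonempty prefix of a block is no denser than the block, so the $a_i$ have nonpositive sum on it. Adding over blocks, every prefix sum of $(a_1,\dots,a_n)$ is at most $0$. For $\boldsymbol{p} \in \mathcal{P}_n$ with $p_1<1$, we get
$$\mathcal{L}_y(\boldsymbol{p}) = \prod_{i=1}^n r_i^{a_i} \cdot \prod_{i=1}^n p_i^{q_i}(1-p_i)^{1-q_i} \leqslant \prod_{i=1}^n q_i^{q_i}(1-q_i)^{1-q_i} = \mathcal{L}_y(\boldsymbol{q}).$$

The inequality uses Lemma 1 with $s=0$, and the fact that $t^q(1-t)^{1-q}$ is maximized on $[0,1]$ at $t=q$ (its logarithmic derivative is $\frac{q-t}{t(1-t)}$). The last equality holds on each block $B$ separately. If $q_i = d$ on $B$, the exponents on the two sides have the same totals. Otherwise $q_i = 1/2$ on $B$, and both sides contribute $2^{-|B|}$.

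By continuity, the bound extends to $p_1 = 1$, so $\boldsymbol{q}$ is optimal. Finally, the algorithm makes at most $n$ scans and multiplies $n$ fractions with denominators at most $2n$. $\square$

The *pessimistic likelihood* of $y$ is $\inf_{\boldsymbol{p} \in \mathcal{P}_n^\epsilon} \mathcal{L}_y(\boldsymbol{p})$, and the rule $f_{\mathrm{MLE}\downarrow}$ returns its maximizer as $\epsilon \to 0$.

**Theorem 3.** *Let $y$ be the strict majority judgment if there is one, and let $y = 1-X_n$ otherwise. For $0<\epsilon<2^{-n}$, the pessimistic likelihood of $y$ exceeds that of $1-y$. In particular, $f_{\mathrm{MLE}\downarrow}(\boldsymbol{X}) = y$.*

*Proof.* Let $m$ be the number of experts who report $1-y$.

Suppose $m<n/2$. Throughout $\mathcal{P}_n^\epsilon$ we have $\mathcal{L}_y(\boldsymbol{p}) \geqslant \epsilon^m 2^{-n}$, whereas
$$\mathcal{L}_{1-y}(1-\epsilon,\dots,1-\epsilon) \leqslant \epsilon^{m+1} < \epsilon^m 2^{-n}.$$

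Suppose instead that $m = n/2$, so that expert $n$ reports $1-y$. Then $\mathcal{L}_y(\boldsymbol{p}) \geqslant \epsilon^{m-1} p_n^m (1-p_n)$ throughout $\mathcal{P}_n^\epsilon$. The function $t^m(1-t)$ is log-concave, so its minimum on $[1/2, 1-\epsilon]$ is at an endpoint. That endpoint is $1-\epsilon$, because $2^{-m-1} \geqslant 2^{-n} > \epsilon$. Hence
$$\mathcal{L}_y(\boldsymbol{p}) \geqslant \epsilon^m(1-\epsilon)^m > \tfrac12\, \epsilon^m (1-\epsilon)^{m-1} = \mathcal{L}_{1-y}(1-\epsilon,\dots,1-\epsilon,\tfrac12). \qquad \square$$

## 4 Discussion

Halpern et al. [4] raise the setting in which the experts are only *partially* ordered by accuracy. The proof of Theorem 1 covers it too, with accuracies still in $[1/2,1-\epsilon]$. Call a set $U$ of experts *upward closed* if it contains everyone ranked above any of its members. Redefine the strength of an answer as its largest lead on such a set, the empty set included.

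Given a feasible $\boldsymbol{p}$, sort the experts by decreasing accuracy, breaking ties consistently with the partial order. Every prefix is then upward closed, so Lemma 1 bounds the likelihood ratio by $R^{s_{\boldsymbol{X}}(1-y)}$. Accuracy $1-\epsilon$ on a maximizing set $U$ and $1/2$ elsewhere is feasible and attains this bound. Thus the answer of greater strength again minimizes distortion. In particular, for two mutually incomparable ranked lists, one simply adds each answer's strengths in the two lists.
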